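# Online Multi-Kernel Learning with log log T Models in Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online multi-kernel learning (MKL) can save computation by using only $M$ of its $N$ kernels per round, but the usual schemes still store a trained model for every kernel. This paper asks whether unused models can be deleted, so that a kernel needed again is relearned from scratch. Base learners are black boxes, the data are arbitrary but fixed in advance, and the losses are bounded and convex. Suppose the best learner has regret $\mathcal O(\sqrt L)$ over any $L$ rounds that follow a fresh start. We prove that $M\ge 2\lceil\log_2\ln T\rceil$ resident models and $\tilde{\mathcal O}(N/M)$ scalar weights suffice for regret $\tilde{\mathcal O}(\sqrt{NT/M})$ over $T$ rounds. For schemes that average the outputs of black-box learners, this rate is optimal up to logarithms. When $N>M$, such schemes also need order $\log\log T$ models to reach regret $\tilde{\mathcal O}(\sqrt T)$. For fixed $N>M\ge2$, their best regret exponent at confidence $1-1/T$ lies between $1/(2-2^{-M})$ and $1/(2-2^{1-M})$. The results extend to learning curves $L^\rho$, with exp-concave losses when $\rho<1/2$.

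## 1. Introduction

Kernel methods learn nonlinear functions from streaming data, and their accuracy depends on the kernel. Online MKL avoids a fixed choice by training one model for each kernel in a dictionary and combining the predictions. Random features (Rahimi & Recht, 2007) keep each model at a fixed size (Sahoo et al., 2019; Shen et al., 2019), but time and memory still grow linearly with the number $N$ of kernels.

Ghari & Shen (2020) proposed pruning the dictionary during learning. Their algorithm, OMKL-GF, uses a feedback graph to select at most $M$ kernels per round, and they state a regret bound of order $T^{5/6}$. Later work refined the graph (Ghari & Shen, 2023) and reached regret $\tilde{\mathcal O}(\sqrt{NT})$ while evaluating one or two kernels per round (Li & Liao, 2022; Li et al., 2024).

All of these methods keep the $N$ models in memory, where an unused model waits until it is selected again. Deleting it is harder because, unlike an ordinary expert, a kernel model has a trained state. A restarted model may need a long uninterrupted trial before its advantage shows. During that trial it occupies memory, and a short period in which another kernel excels can pass unnoticed.

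The present paper determines how many models must be kept. We assume that the best learner has regret $CL^\rho$ over $L$ rounds from any fresh start, and that the data are fixed in advance. Losses are bounded and convex, and exp-concave if $\rho<1/2$. Define

$$\alpha_k:=\frac{\rho}{1-(1-\rho)^{k+1}},\qquad k_0:=\left\lceil\frac{\ln\ln T}{\ln\frac1{1-\rho}}\right\rceil. \tag{1}$$

For $\rho=1/2$, the exponents $\alpha_1,\alpha_2,\alpha_3,\dots$ are $2/3,4/7,8/15,\dots$. For constant $C$, the contributions are as follows.

**c1)** With $2k_0\le M\le N$ resident models, a new algorithm has regret $\tilde{\mathcal O}((N/M)^{1-\rho}T^\rho)$. With $D$ random features in dimension $d$, it reduces the model memory of OMKL-GF from $\mathcal O(dDN)$ to $\mathcal O(dDM)$.

**c2)** Among schemes that average black-box learners, this rate is optimal up to logarithms, even if unused models may be stored for free. If they cannot be stored and $N>M$, expected regret $\tilde{\mathcal O}(T^\rho)$ requires $M=\Omega(\log\log T)$.

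**c3)** For the same schemes and fixed $N>M\ge2$, the optimal regret exponent at confidence $1-1/T$ lies in $[\alpha_M,\alpha_{M-1}]$. Thus the memory needed for any target exponent is determined to within one model.

The paper is theoretical and reports no experiments. Proofs are in the appendices.

## 2. Preliminaries

Samples $(\mathbf x_t,y_t)$, $t=1,\dots,T$, arrive in sequence, where $T\ge3$. A prediction $\hat y_t$ incurs loss $\mathcal L(\hat y_t,y_t)$. For a sequence $\ell(t)$ and an interval $W$, write $\ell(W):=\sum_{t\in W}\ell(t)$. Let $[T]:=\{1,\dots,T\}$ and $[x]_+:=\max\{x,0\}$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $NT/\delta$, where $\delta$ is the failure probability. It also hides constants depending on $\rho$ and on the exp-concavity parameter.

### 2.1. Resident Models

There are $N$ base learners, one per kernel. A *copy* of learner $n$ started at round $\tau$ is initialized from scratch and trained on rounds $\tau,\tau+1,\dots$. Its loss in round $t$ is $\ell_{n,\tau}(t)$. Copies with the same $n$ and $\tau$ are identical.

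A *master* has $M$ slots. Before each round it may delete copies and start new ones, keeping at most $M$ *resident*. It observes their predictions, outputs a convex combination of these and a default prediction such as $0$, and then observes $y_t$. The master may keep scalar statistics, but it has no access to $\mathbf x_t$ or to the internal states of the copies.

The data and any randomness of the base learners are fixed independently of the master's coins. Given comparator losses $\ell^*(t)\ge0$, for example $\ell^*(t)=\mathcal L(f^*(\mathbf x_t),y_t)$, the regret is

$$\mathrm{Reg}_T:=\sum_{t=1}^T\mathcal L(\hat y_t,y_t)-\ell^*([T]).$$

### 2.2. Random Feature Learners

Our main example is a dictionary of shift-invariant kernels with $\kappa_n(\mathbf x,\mathbf x)=1$. Each can be written as

$$\kappa_n(\mathbf x,\mathbf x')=\mathbb E_{\omega\sim\pi_n}[\phi(\mathbf x;\omega)\phi(\mathbf x';\omega)],\qquad |\phi|\le\sqrt2.$$

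Every $f$ in the reproducing kernel Hilbert space $\mathcal H_n$ then equals $\mathbb E_\omega[\chi(\omega)\phi(\cdot;\omega)]$ for some $\chi$ with $\mathbb E\chi^2=\|f\|_{\mathcal H_n}^2$ (Rahimi & Recht, 2007; 2008).

A new copy draws $\omega_1,\dots,\omega_D$ from $\pi_n$ and sets $\mathbf z(\mathbf x):=D^{-1/2}[\phi(\mathbf x;\omega_i)]_{i=1}^D$. It runs projected online gradient descent on $\mathcal L(\boldsymbol\theta^\top\mathbf z(\mathbf x_t),y_t)$ and clips its output to $[-1,1]$. A copy uses $\mathcal O(dD)$ memory and $\mathcal O(dD)$ time per round.

## 3. Online MKL with Resident Models

The master is a ladder of $k$ levels. Each level starts new copies at regular times and uses them to improve the prediction of the preceding level. Slow levels detect small persistent advantages, while fast levels detect large brief ones.

### 3.1. Nested Windows

Given $k\ge1$ and $B\in[1,T]$, set

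$$\sigma:=(T/B)^{\alpha_k},\qquad \lambda_{k+1}:=1,\qquad \lambda_h:=\sigma\lambda_{h+1}^{1-\rho}\quad(h=k,\dots,0). \tag{2}$$

Then $\lambda_h=\sigma^{(1-(1-\rho)^{k+1-h})/\rho}$, so $T/B=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_k=\sigma$. Let $L_h:=\lceil\lambda_h\rceil$.

Split the horizon into level-1 *windows* of length $L_1$. Split each level-$h$ window into level-$(h+1)$ windows of length $L_{h+1}$. The last piece of any split may be shorter.

### 3.2. Improving the Preceding Level

Let $\hat y_t^0$ be the default prediction, $\hat y_t^h$ the output of level $h$, and $\ell^h(t)$ the loss of $\hat y_t^h$.

At the first round $\tau$ of a window $W$, level $h$ starts copies of a set $\mathcal S$ of learners. It gives the fixed weight $1$ to $\hat y^{h-1}_t$ and the initial weight $v_n=\nu/(T|\mathcal S|)$ to each copy. Its output is the weighted average. With $\Delta_n:=\ell^{h-1}(t)-\ell_{n,\tau}(t)$, the update is

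$$v_n\leftarrow\begin{cases}v_n(1+\nu\Delta_n),&\nu=1/(2\sqrt{L_h}),\quad\text{if }\rho\ge1/2,\\ v_ne^{\nu\Delta_n},&\nu=\beta,\quad\text{if }\rho<1/2,\end{cases} \tag{3}$$

where $\beta\le1$ is the exp-concavity parameter of the loss.

Let $C_0:=1+2\ln(2MT^2)$ in the first case and $C_0:=\beta^{-1}\ln(MT/\beta)$ in the second. Put $C_1:=C+C_0$ and $s:=4C_1\sigma$. The *gain* of learner $n$ in $W$ is

$$g_n(W):=\big[\ell^{h-1}(W)-\ell_{n,\tau}(W)-C_0L_h^\rho\big]_+,\qquad \hat g(W):=\max_{n\in\mathcal S}g_n(W). \tag{4}$$

The gain is defined for every $n$ but observed only for $n\in\mathcal S$.

### 3.3. Choosing the Residents

Let $m:=\lfloor M/(2k)\rfloor$, and partition the dictionary into $J:=\lceil N/m\rceil$ groups of size at most $m$. The gain $\bar g_l$ of group $l$ is the largest gain of its members. Each level has its own group weights $w_l$, initially $1$. Define

$$p_l:=\frac{w_l}{\sum_{l'}w_{l'}},\qquad q_l:=\frac{p_l}2+\frac1{2J}.$$

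For each window, the level independently draws $i\sim p$ and $j\sim q$, and takes the union of these two groups as $\mathcal S$. Let $z_l$ be $(\bar g_l-\bar g_i)/(2s)$ clipped to $[-1,1]$. When the window ends, the level updates

$$w_l\leftarrow w_le^{\eta\hat a_l},\qquad \hat a_l:=\frac{z_l+|z_l|/16}{q_l}\,\mathcal I\{l=j\},\qquad \eta:=\frac1{1000J}, \tag{16'}$$

where $\mathcal I$ is the indicator function. We call this the *pair update*.

**Algorithm 1** OMKL with Resident Models (OMKL-RM)

**Input:** $N$ learners, $M$, $k\le M/2$, $T$, $C$, $\rho$.
**Initialize:** the $J$ groups, their weights, and the windows (2) with $B=J$.
**For** $t=1,\dots,T$:

1. At each level whose window starts at $t$, delete its copies, draw $i$ and $j$, and start copies of both groups.
2. Compute $\hat y_t^1,\dots,\hat y_t^k$ and predict $\hat y_t^k$.
3. Receive $y_t$, train the resident copies, and apply (3).
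4. At each level whose window ends at $t$, apply the pair update.

### 3.4. One Slot per Level

A second variant saves slots at the price of a worse dependence on $N$. Fix $\varepsilon\in(0,1)$, and put $\gamma:=\varepsilon/(4k)$, $c:=s/\gamma$ and $B:=N/\gamma^3$.

Each level keeps one weight per learner, initially $1$, with normalized weights $p$. For each window it starts a single learner $i$, drawn from $q=(1-\gamma)p+\gamma/N$. It then updates

$$w_i\leftarrow w_i\exp\Big(\frac{\gamma^2}{N}\cdot\frac{\min\{g_i,c\}}{c\,q_i}\Big). \tag{5}$$

We call this the *single-slot ladder*. It collects a fraction $1-\varepsilon$ of the available improvement over $\hat y^0_t$, up to an additive error.

One more slot recovers the missing fraction. Learners $1,2,\dots,N,1,2,\dots$ take turns as *champion*. In each *tenure*, a new copy of the champion supplies $\hat y^0_t$, and a new single-slot ladder runs on top of it. The tenure ends as soon as the ladder's cumulative improvement over the champion reaches a threshold $H$, specified in Appendix D. When the champion is the best learner, this improvement is a surplus that pays for the other tenures.

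**Memory Requirement.** OMKL-RM holds at most $2mk\le M$ copies and $kJ=\mathcal O(k^2N/M)$ group weights. With $k=k_0$ and random feature learners, it needs $\mathcal O(dDM+(N/M)(\log\log T)^2)$ memory, besides the read-only description of the dictionary.

**Computational Complexity.** A round costs $\mathcal O(dDM+k\log N)$ with random feature learners, using a sum tree to sample groups. The corresponding cost of OMKL-GF includes a term linear in $N$.

**Comparison with Memory-Limited Expert Learning.** Peng & Rubinstein (2023), following Srinivas et al. (2022) and Peng & Zhang (2023), obtain regret $\tilde{\mathcal O}(\sqrt{NT})$ with polylogarithmic memory. Braverman et al. (2026) do so with two queries per round. In those models an expert's advice does not depend on when it was loaded, and the pools contain polylogarithmically many experts. Their algorithms do avoid our $\tilde{\mathcal O}(N/M)$ scalar weights. Asi et al. (2026) follow only polylogarithmically many distinct experts but observe all of them.

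**Comparison with Budgeted Model Selection.** ChaCha (Wu et al., 2021) limits the number of live models and is analyzed for stochastic data. Ghari & Shen (2024) limit a client's memory while a server retains every model. Li & Liao (2024) limit the stored examples but keep a hypothesis for every kernel.

**Sources of the Ingredients.** The first rule in (3) is the Prod update with a benchmark (Even-Dar et al., 2008; Sani et al., 2014), and (5) is Exp3 (Auer et al., 2002). Using two samples to cancel second-order regret terms appears in Bhaskara et al. (2023) and Saad & Blanchard (2023). The exponents $2/3,4/7,\dots$ also arise in batched bandits (Perchet et al., 2016) and in recursive memory-limited algorithms such as that of Braverman et al. (2026). Asi et al. (2026) likewise use improvements over a baseline to pay for later changes.

## 4. Regret Analysis

The analysis uses three conditions.

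**(a1)** All predictions lie in a convex set on which $\mathcal L(\cdot,y_t)$ is convex and takes values in $[0,1]$.

**(a2)** For known $C>0$ and $\rho\in(0,1)$, there is an unknown index $n^*$ such that $\ell_{n^*,\tau}(W)-\ell^*(W)\le C|W|^\rho$ for every interval $W$, where $\tau$ is the first round of $W$.

**(a3)** Either $\rho\ge1/2$, or $e^{-\beta\mathcal L(\cdot,y_t)}$ is concave for a known $\beta\in(0,1]$.

No regret bound is assumed for the other learners, and any copy may outperform the comparator.

For a level-$h$ window $W$, define the *deficit*

$$u(W):=[\ell^{h-1}(W)-\ell^*(W)-C_1L_h^\rho]_+.$$

Let $U_h$ be the sum of the deficits at level $h$, with $U_{k+1}:=0$. Let $\Gamma_h:=\ell^{h-1}([T])-\ell^h([T])$ be the improvement made by level $h$. The first lemma shows that a level can pass on all but $s$ of each uncollected deficit to the next level.

**Lemma 1.** *Under (a1)–(a3), for any choice of residents, $u(W)\le g_{n^*}(W)$ and $\Gamma_h\ge-1$. Moreover,*

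$$\Gamma_h+U_{h+1}\ge\sum_{W\text{ at level }h}\max\{\hat g(W),\,u(W)-s\}-1, \tag{6}$$

$$U_1\ge\ell^0([T])-\ell^*([T])-2C_1B\sigma. \tag{7}$$

*These statements also hold if the ladder runs on a shorter interval and its last windows are truncated.*

Hence each level only needs to control its regret capped at $s$ per window. The pair update does this with a bound independent of the number of windows and the size of the gains.

**Lemma 2.** *For any fixed sequence of gains and any group $*$, the pair update ensures, with probability at least $1-\delta$,*

$$\sum_W\min\{\bar g_*(W)-\hat g(W),\,s\}\le2000\,Js\ln(J/\delta).$$

**Theorem 3.** *Assume (a1)–(a3), $2\le M\le N$ and $1\le k\le M/2$. With probability at least $1-\delta$, OMKL-RM satisfies*

$$\mathrm{Reg}_T=\mathcal O\big(kC_1J^{1-\alpha_k}T^{\alpha_k}\ln(kJ/\delta)\big).$$

*In particular, if $M\ge2k_0$ and $k=k_0$, then*

$$\mathrm{Reg}_T=\tilde{\mathcal O}\big((1+C)(N/M)^{1-\rho}T^\rho\big).$$

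If $B>T$ in any of our algorithms, the stated bound exceeds $T$ and the default prediction already achieves it. Taking $\delta=1/T$ gives bounds in expectation.

**Corollary 4.** *Let $\mathcal L(\cdot,y_t)$ be nonnegative, convex and 1-Lipschitz on $\mathbb R$. Suppose it is at most $1$ on $[-1,1]$ and is not increased by clipping to $[-1,1]$. Let $2\lceil\log_2\ln T\rceil\le M\le N$, and use the learners of Section 2.2 tuned for a norm bound $R$. For any $n$ and any $f\in\mathcal H_n$ with $\|f\|_{\mathcal H_n}\le R$, with probability at least $1-\delta$,*

$$\sum_{t=1}^T\big(\mathcal L(\hat y_t,y_t)-\mathcal L(f(\mathbf x_t),y_t)\big)=\tilde{\mathcal O}\Big((1+R)\sqrt{NT/M}+RT/\sqrt D\Big).$$

The absolute and hinge losses qualify after scaling. The second term is the usual random feature error. The next theorem covers smaller memories.

**Theorem 5.** *Assume (a1)–(a3). Each statement holds with probability at least $1-\delta$.*

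*(i) For $M\ge1$, the single-slot ladder with $k=\min\{M,k_0\}$ satisfies*

$$\ell^0([T])-\ell^k([T])\ge(1-\varepsilon)\big(\ell^0([T])-\ell^*([T])\big)-\tilde{\mathcal O}\big((1+C)(N/\varepsilon^3)^{1-\alpha_M}T^{\alpha_M}\big).$$

*(ii) For $M\ge2$, champion rotation satisfies*

$$\mathrm{Reg}_T=\tilde{\mathcal O}\big((1+C)N^{5-4\alpha_{M-1}}T^{\alpha_{M-1}}\big).$$

## 5. Lower Bounds

The following bounds apply to every randomized master in the model of Section 2.1, however much scalar memory and computation it uses. They do not cover algorithms that inspect the inputs or the internal states of the learners.

**Theorem 6.** *Let $1\le M<N$, $\rho\in(0,1)$ and $C=1$. For every master and each statement below, there is an instance with square loss, satisfying (a1)–(a3), on which the statement holds.*

*(i) With probability at least $1/2$, $\mathrm{Reg}_T\ge\frac14\min\{T,(N/M)^{1-\rho}T^\rho\}$.*

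*(ii) With probability at least $T^{\alpha_M-1}/(M+1)$, the master makes no improvement over the default prediction and $\mathrm{Reg}_T\ge\frac14T^{\alpha_M}$.*

*(iii) With $b:=2/(1-\rho)$,*

$$\mathbb E[\mathrm{Reg}_T]\ge\frac{1}{4(M+1)}\,T^{\rho+(1+\rho)/(b^{M+1}-1)}.$$

Part (i) matches Theorem 3 up to logarithms. Its proof counts only training rounds, so it also applies to masters that store all $N$ models and train $M$ per round. Once $M\ge2k_0$, deleting the unused models therefore costs only logarithmic factors in the worst case.

By (iii), expected regret $T^\rho(\ln T)^{\mathcal O(1)}$ requires $M=\Omega(\ln\ln T)$. At confidence $1-1/T$ the leading constant is also determined. Part (ii) then requires $M\ge k_0-\mathcal O(\ln\ln\ln T)$. Conversely, if $N$ is polylogarithmic in $T$, Theorem 5(ii) shows that $k_0+1$ slots suffice.

Part (ii) also shows that the exponent in Theorem 5(i) is exactly optimal for fixed $N>M$ and fixed $\varepsilon$, at confidence $1-1/T$.

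*Table 1. Exponents of $T$ for $\rho=1/2$ and fixed $N>M$.*

| Resident models $M$ | 2 | 3 | 4 |
|---|---|---|---|
| Upper bound, confidence $1-1/T$ | 2/3 | 4/7 | 8/15 |
| Lower bound, confidence $1-1/T$ | 4/7 | 8/15 | 16/31 |
| Lower bound, in expectation | 11/21 | 43/85 | 171/341 |

The obstruction also affects standard kernel learners.

**Proposition 7.** *For $\rho=1/2$, the bounds in Theorem 6(i) and (ii) hold for a dictionary of shift-invariant kernels on $\mathbb R^N$ and a comparator of norm one. They hold for any base learners whose hypotheses lie in the span of the kernel functions of the examples they have seen.*

This class includes kernel gradient descent and kernel ridge regression.

## 6. Conclusion

Under (a1)–(a3), online MKL can delete all but order $\log\log T$ of its models and still match, up to logarithms, the best worst-case regret of a black-box master that trains the same number per round. For such masters and dictionaries of polylogarithmic size, this order of memory is necessary unless the whole dictionary fits.

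For a fixed number of slots, the regret exponent has been located only within $[\alpha_M,\alpha_{M-1}]$, and the dependence on $N$ in Theorem 5(ii) is not claimed to be optimal. Closing these gaps and removing the scalar weights remain open.

## A. Proof of Lemma 1

Fix a level-$h$ window $W$ starting at $\tau$, and let $G(W):=\ell^{h-1}(W)-\ell^h(W)$. We first show that

$$G(W)\ge\hat g(W)-1/T. \tag{8}$$

Let $Z_t$ be the total weight before round $t$, including the fixed weight $1$. Under the first rule in (3),

$$Z_{t+1}/Z_t=1+\nu(\ell^{h-1}(t)-\bar\ell),$$

where $\bar\ell$ is the weighted mean loss of the combined predictions. Convexity gives $\bar\ell\ge\ell^h(t)$. Under the second rule, the ratio is $e^{\nu\ell^{h-1}(t)}$ times the weighted mean of $e^{-\nu\cdot\text{loss}}$, and exp-concavity bounds this mean by $e^{-\nu\ell^h(t)}$.

In both cases $Z_{t+1}/Z_t\le\exp(\nu(\ell^{h-1}(t)-\ell^h(t)))$. The initial total weight is $1+\nu/T$, so

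$$G(W)\ge\nu^{-1}\ln Z_{\rm end}-1/T.$$

Since $Z_{\rm end}\ge1$, we have $G(W)\ge-1/T$. Also $Z_{\rm end}\ge v_n$ for every $n\in\mathcal S$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

$$G(W)\ge\ell^{h-1}(W)-\ell_{n,\tau}(W)-\nu^{-1}\ln(MT/\nu)-\nu L_h\,\mathcal I\{\rho\ge1/2\}-1/T.$$

The two overhead terms sum to at most $C_0L_h^\rho$, which proves (8). Each level has at most $T$ windows, so $\Gamma_h\ge-1$. The inequality $u(W)\le g_{n^*}(W)$ follows from (a2) and $C_1=C+C_0$.

To prove (6), let $\bar u(W)$ be the total deficit of the level-$(h+1)$ windows inside $W$, with $\bar u(W):=0$ if $h=k$. It suffices to show that

$$G(W)+\bar u(W)\ge\max\{\hat g(W),u(W)-s\}-1/T. \tag{9}$$

If $u(W)\le s$, this follows from (8). This case includes $h=k$, because then $u(W)\le L_k\le2\sigma\le s$.

Otherwise $h<k$, and $W$ has at most $2L_h/L_{h+1}$ subwindows. By (2),

$$\frac{2L_h}{L_{h+1}}C_1L_{h+1}^\rho\le4C_1\lambda_h\lambda_{h+1}^{\rho-1}=s.$$

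Therefore $\bar u(W)\ge\ell^h(W)-\ell^*(W)-s$. Adding $G(W)$ gives

$$G(W)+\bar u(W)\ge\ell^{h-1}(W)-\ell^*(W)-s\ge u(W)-s.$$

Together with (8), this proves (9). Summing over $W$ gives (6).

Finally, there are at most $2T/L_1$ level-1 windows, and $2C_1TL_1^{\rho-1}\le2C_1T\sigma/\lambda_0=2C_1B\sigma$. This proves (7). Only upper bounds on the lengths and numbers of windows were used, so truncation is allowed. ∎

## B. Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** For real $x$ and $x'$, and with $\mathrm{clip}$ denoting clipping to $[-2s,2s]$,

$$\min\{x-[x']_+,s\}\le\mathrm{clip}(x)-\tfrac12[\mathrm{clip}(x')]_+.$$

Indeed, if $x\le2s$, then $x\le\mathrm{clip}(x)$ and the claim is immediate. If $x>2s$, the right side is at least $s$.

Take $x=\bar g_*-\bar g_i$ and $x'=\bar g_j-\bar g_i$, and write $\zeta:=[z_j]_+$. Then

$$\min\{\bar g_*-\hat g,s\}\le2s(z_*-\zeta/2). \tag{10}$$

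Since $q_l\ge1/(2J)$, we have $|\hat a_l|\le3J$. Let $P:=\sum_lp_l(\hat a_l+\eta\hat a_l^2)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $\ln\sum_lw_l$ increases by at most $\eta P$ per window. Hence $\sum_W(\hat a_*-P)\le\eta^{-1}\ln J$. With $\xi:=z_*-\zeta/2-\hat a_*+P$, this gives

$$\sum_W(z_*-\zeta/2)\le\sum_W\xi+\eta^{-1}\ln J. \tag{11}$$

Now condition on all earlier windows, and define

$$V:=\sum_lp_l\mathbb E|z_l|,\qquad V_*:=\mathbb E|z_*|,\qquad X:=\mathbb E\zeta.$$

The quantity $z_l$ is antisymmetric in $(i,l)$, and $i\sim p$. Thus $\sum_lp_l\mathbb Ez_l=0$ and $\sum_lp_l\mathbb E[z_l]_+=V/2$. Since $q\ge p/2$, it follows that $V\le4X$.

Importance weighting gives

$$\mathbb E\hat a_l=\mathbb Ez_l+\tfrac1{16}\mathbb E|z_l|,\qquad \mathbb E\hat a_l^2\le3J\,\mathbb E|z_l|.$$

Consequently,

$$\mathbb E\xi\le-\frac{V_*}{16}-\frac X2+\frac V{16}+3\eta JV\le-\frac{V_*}{16}-\frac X4+12\eta JX.$$

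Next, $|P|\le2\sum_lp_l|\hat a_l|$. Jensen's inequality gives $\mathbb EP^2\le12JV\le48JX$. Therefore

$$\mathbb E\xi^2\le4\big(V_*+X/4+3JV_*+48JX\big)\le16JV_*+193JX.$$

Also $|\xi|\le11J$, so $|\eta\xi|\le1$. Substituting $\eta J=1/1000$,

$$\mathbb Ee^{\eta\xi}\le1+\eta\Big[V_*\Big(\frac{16}{1000}-\frac1{16}\Big)+X\Big(\frac{205}{1000}-\frac14\Big)\Big]\le1.$$

Thus $\mathbb E\exp(\eta\sum_W\xi)\le1$. By Markov's inequality, $\sum_W\xi\le\eta^{-1}\ln(1/\delta)$ with probability at least $1-\delta$. Combining this with (10) and (11) proves the lemma. ∎

**Proof of Theorem 3.** No level depends on the coins of later levels. After conditioning on the coins of levels $1,\dots,h-1$, all gains at level $h$ are therefore fixed. Apply Lemma 2 at each level, with failure probability $\delta/k$, to the group containing $n^*$.

By Lemma 1, $u\le\bar g_*$, so

$$\max\{\hat g,u-s\}=u-\min\{u-\hat g,s\}\ge u-\min\{\bar g_*-\hat g,s\}.$$

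Then (6) gives, simultaneously for all $h$,

$$\Gamma_h+U_{h+1}\ge U_h-1-2000Js\ln(kJ/\delta).$$

Summing over $h$ and using (7) with $B=J$,

$$\mathrm{Reg}_T=\ell^0([T])-\ell^*([T])-\sum_h\Gamma_h\le2C_1J\sigma+k+8000\,kC_1J\sigma\ln(kJ/\delta).$$

Since $J\sigma=J^{1-\alpha_k}T^{\alpha_k}$, the first claim follows.

For the second claim, $m\ge M/(4k)$ gives $J\le5kN/M$. Moreover, $\alpha_{k_0}-\rho\le(1-\rho)^{k_0+1}\le1/\ln T$. Hence

$$(T/B)^{\alpha_{k_0}}\le e\,(T/B)^\rho\qquad\text{for all }B\in[1,T], \tag{12}$$

which completes the proof. ∎

## C. Proof of Corollary 4

Let $\Lambda:=\ln(6T^2/\delta)$, and let every copy project onto the ball of radius $R_1:=R\sqrt{2+\Lambda}$. Write $f=\mathbb E[\chi\phi]$ with $\mathbb E\chi^2\le R^2$, and define $\tilde\chi:=\chi\,\mathcal I\{|\chi|\le R\sqrt D\}$. This truncation changes $f$ by at most $\sqrt2R/\sqrt D$ at every point.

For the copy of learner $n$ started at $\tau$, set $\boldsymbol\theta_\tau:=D^{-1/2}[\tilde\chi(\omega_i)]_{i=1}^D$. The independent variables $\tilde\chi(\omega_i)^2/(R^2D)$ lie in $[0,1]$ and have means at most $1/D$. Hence $\mathbb E\exp(\|\boldsymbol\theta_\tau\|^2/R^2)\le e^{e-1}$, and $\|\boldsymbol\theta_\tau\|\le R_1$ except with probability $e^{-\Lambda}$.

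For fixed $t$, the variables $\tilde\chi(\omega_i)\phi(\mathbf x_t;\omega_i)$ have magnitude at most $R\sqrt{2D}$ and variance at most $2R^2$. Bernstein's inequality and the truncation bound give

$$|\boldsymbol\theta_\tau^\top\mathbf z(\mathbf x_t)-f(\mathbf x_t)|\le6R\Lambda/\sqrt D,$$

except with probability $2e^{-\Lambda}$. All these events hold together, for every $\tau$ and $t$, with probability at least $1-\delta/2$.

On a convex set of diameter $2R_1$, with gradients of norm at most $\sqrt2$, projected gradient descent with step sizes $\sqrt2R_1/\sqrt{\text{age}}$ has regret at most $5R_1\sqrt L$ after $L$ rounds (Hazan, 2016, Theorem 3.1). Clipping does not increase its loss. Thus (a2) holds with

$$\rho=1/2,\qquad C=5R_1,\qquad \ell^*(t)=\mathcal L(f(\mathbf x_t),y_t)+6R\Lambda/\sqrt D.$$

Condition on the features and apply Theorem 3 with failure probability $\delta/2$. ∎

## D. Proof of Theorem 5

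**Part (i).** Fix a level and condition on the preceding levels. Put

$$r_n:=\min\{g_n,c\}/c,\qquad \hat r_n:=r_n\mathcal I\{i=n\}/q_n,\qquad \eta:=\gamma^2/N.$$

Then $0\le\eta\hat r_n\le\gamma$. In each window, $\ln\sum_nw_n$ increases by at most

$$(1+\gamma)\eta p_i\hat r_i\le\eta\frac{1+\gamma}{1-\gamma}r_i.$$

Therefore

$$\sum_W\hat r_{n^*}\le\frac{\ln N}\eta+\frac{1+\gamma}{1-\gamma}\sum_Wr_i.$$

Conditionally on earlier windows, $\mathbb Ee^{-\eta\hat r_{n^*}}\le1-(1-\gamma)\eta r_{n^*}$. Markov's inequality thus gives

$$(1-\gamma)\sum_Wr_{n^*}\le\sum_W\hat r_{n^*}+\eta^{-1}\ln(k/\delta)$$

with probability at least $1-\delta/k$. Combine these bounds, using $(1-\gamma)^2/(1+\gamma)\ge1-3\gamma$, $u\le g_{n^*}$ and $c/\eta=Bs$. The result is

$$\sum_W\min\{\hat g,c\}\ge(1-3\gamma)\sum_W\min\{u,c\}-Bs\ln(kN/\delta). \tag{13}$$

Since $s=\gamma c$, every window satisfies

$$\max\{\hat g,u-s\}\ge\min\{\hat g,c\}+[u-s-c]_+\ge\min\{\hat g,c\}+[u-c]_+-\gamma u.$$

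Together with (6) and (13), this gives

$$(1-4\gamma)U_h\le U_{h+1}+(\Gamma_h+1)+Bs\ln(kN/\delta).$$

All terms on the right are nonnegative. Iterating over the levels, and using $(1-4\gamma)^k\ge1-\varepsilon$ and (7), shows that with probability at least $1-\delta$,

$$\ell^0([T])-\ell^k([T])\ge(1-\varepsilon)\big(\ell^0([T])-\ell^*([T])\big)-E(\delta), \tag{14}$$

where

$$E(\delta):=2C_1B\sigma+k+4kC_1B\sigma\ln(kN/\delta).$$

Substituting $B=64k^3N/\varepsilon^3$, and using (12) when $M>k_0$, proves (i).

The ladder's choices up to a given round do not depend on when it will be stopped. By the last statement of Lemma 1, (14) therefore also holds on any fixed initial segment of its run, with the same probability.

**Part (ii).** Take

$$k=\min\{M-1,k_0\},\qquad \varepsilon=\frac1{4N},\qquad E:=E(\delta/T^2),\qquad H:=4NE.$$

Note that $E\ge\max\{1,CT^\rho\}$, since $B\sigma\ge T^\rho$.

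Conditionally on the start of a tenure, the champion's losses are fixed and the ladder uses fresh coins. There are at most $T$ tenures, each with at most $T$ possible end times. A union bound shows that (14) holds on every tenure, with error $E$, with probability at least $1-\delta$.

In a tenure, let $\Gamma$ be the master's improvement over the champion, and let $\Delta$ be the champion's regret. The master's regret is $\Delta-\Gamma$. The stopping rule ensures $\Gamma\le H+1$, so (14) gives

$$\Delta-\Gamma\le\frac{\varepsilon\Gamma+E}{1-\varepsilon}\le\frac{2E+\varepsilon}{1-\varepsilon}\le3E.$$

In a completed tenure of $n^*$, we have $\Gamma\ge H$, and (a2) gives $\Delta\le CT^\rho\le E$. The master's regret in such a tenure is at most $E-4NE$.

Every cycle of $N$ completed tenures therefore has regret at most $3(N-1)E+E-4NE<0$. At most $N$ tenures lie outside complete cycles, so $\mathrm{Reg}_T\le3NE$. Finally, $B=\mathcal O(k^3N^4)$, and (12) applies when $M-1>k_0$. This proves (ii). ∎

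## E. Proofs of Theorem 6 and Proposition 7

**Instances.** All labels equal $1$, predictions lie in $[0,1]$, and the loss is $(1-\hat y)^2$, which is $1/2$-exp-concave on this range. The default prediction is $0$. In the *null instance*, every copy always predicts $0$.

For a learner $n$, an interval $I$ and an integer $L\ge1$, define the *planted instance* $(n,I,L)$ as follows. Put $\mu:=L^{\rho-1}$. The comparator has loss $1-\mu$ on $I$ and loss $1$ elsewhere. In a round of $I$, a copy of learner $n$ has loss $1-\mu$ if it has already been trained on $L$ rounds of $I$. In all other cases, copies predict $0$.

On an interval $W$, the regret of a fresh copy of learner $n$ is at most $\mu\min\{L,|W|\}\le|W|^\rho$. Hence (a2) holds with $C=1$. No prediction has smaller loss than the comparator, so the master's regret is always nonnegative.

Run the master on the null instance. Say that it *misses* $(n,I,L)$ if no copy of learner $n$ stays resident for $L+1$ rounds of $I$. On this event, the run on the planted instance with the same coins is identical. The master then always predicts $0$, and its regret is $|I|L^{\rho-1}$.

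**Part (i).** Let $L:=\lceil2MT/N\rceil$. There are at most $MT$ training steps in total, so fewer than $N/2$ learners receive more than $L$ of them. For some $n$, the master therefore misses $(n,[T],L)$ with probability at least $1/2$. Since $L\le\max\{1,4MT/N\}$, the claimed bound follows.

**A nesting argument.** Fix any real numbers $T=\lambda_0\ge\dots\ge\lambda_{M+1}=1$, and put $T_h:=\lceil\lambda_h\rceil$. An *$h$-block* is an interval $\{jT_h+1,\dots,(j+1)T_h\}\subseteq[T]$.

Let $Q_h$ be the maximum, over $h$-blocks, of the probability in the null run that learners $1,\dots,h$ are all resident throughout the block. Let $I_h$ attain this maximum. Then $Q_0=1$. Also $Q_{M+1}=0$, because there are only $M$ slots.

Let $\delta_h$ be the probability of missing $(h,I_{h-1},2T_h)$. With probability at least $Q_{h-1}-\delta_h$, learners $1,\dots,h-1$ are resident throughout $I_{h-1}$, and learner $h$ is resident for $2T_h$ consecutive rounds inside it. Those rounds contain an $h$-block, and $I_{h-1}$ contains at most $T_{h-1}/T_h$ such blocks. Hence

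$$\frac{Q_h}{T_h}\ge\frac{Q_{h-1}}{T_{h-1}}-\frac{\delta_h}{T_{h-1}}.$$

Summing over $h=1,\dots,M+1$ gives $\sum_h\delta_h/T_{h-1}\ge1/T$. For some $h$, the corresponding planted instance therefore satisfies

$$\Pr\Big[\text{miss, and }\mathrm{Reg}_T\ge\tfrac14\lambda_{h-1}\lambda_h^{\rho-1}\Big]\ge\frac{\lambda_{h-1}}{(M+1)T}, \tag{15}$$

where we used $2T_h\le4\lambda_h$.

**Part (ii).** Choose the $\lambda_h$ by (2), with $k=M$ and $B=1$. For every $h=1,\dots,M+1$, we have $\lambda_{h-1}\lambda_h^{\rho-1}=T^{\alpha_M}$ and $\lambda_{h-1}\ge T^{\alpha_M}$. Substitution in (15) proves (ii).

**Part (iii).** Choose $\lambda_h:=T^{(b^{M+1}-b^h)/(b^{M+1}-1)}$. Since $(1-\rho)b=2$, for every $h$,

$$\lambda_{h-1}^2\lambda_h^{\rho-1}=T^{1+\rho+(1+\rho)/(b^{M+1}-1)}.$$

The regret is nonnegative, so its expectation is at least the product of the regret threshold and the probability in (15). This proves (iii). ∎

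**Proof of Proposition 7.** Use the triangular kernels

$$\kappa_n(\mathbf x,\mathbf x'):=[1-|x_n-x_n'|]_+,$$

with the same labels and loss as above. In the null instance, let $\mathbf x_t=(t,\dots,t)$. In the planted instance $(n,I,L)$, let coordinate $n$ instead cycle through $-1,\dots,-L$ during $I$.

Inputs with distinct integer values in coordinate $n$ are orthogonal under $\kappa_n$. A copy whose hypothesis lies in the span of its past examples therefore predicts $0$ until it meets a repeated value. This requires a copy of learner $n$ to be resident for $L+1$ rounds of $I$. Thus, on a miss, the null and planted runs again coincide.

The function $f(\mathbf x):=L^{-1/2}\sum_{j=1}^L[1-|x_n+j|]_+$ has norm one in $\mathcal H_n$. It equals $L^{-1/2}$ on the inputs of $I$ and $0$ on all other inputs. Its loss on $I$ is $(1-L^{-1/2})^2\le1-L^{-1/2}$ per round. A miss therefore causes regret at least $|I|L^{-1/2}$, which is all that the proofs of (i) and (ii) use. ∎
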